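# Consistency of One-at-a-Time Recursive Feature Elimination for ν-Support Vector Machines in Diverging Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Information criteria for support vector machines (SVMs) are known to be consistent when minimized over all small subsets of features, but that search is infeasible in high dimensions. In practice the candidates often come from recursive feature elimination (RFE), which deletes the feature of smallest weight and refits on the same data. We prove that this procedure can be consistent with exponentially many features.

We use the ν-form of the linear SVM. We assume that the label depends on one $q$-sparse linear index, with hinge risk below $\nu$, and that the features are standard Gaussian in all orthogonal directions. If the nonzero coefficients are of comparable size, then $q$ times a fixed, large power of $\log(np)$ observations suffice for RFE to delete every irrelevant feature before any relevant one. An information criterion then selects the true model from the path. This sample size is optimal up to the logarithmic factor.

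We also show that a restriction on the design is needed. With two correlated relevant features and $O(n)$ independent Gaussian features of small constant variance, RFE can fail with probability tending to one.

**Keywords:** Diverging Model Spaces, Feature Selection, Information Criterion, Recursive Feature Elimination, Support Vector Machines

## 1. Introduction

This paper concerns feature selection for linear SVMs when the number of features $p$ is much larger than the sample size $n$. The standard example is the classification of tissue samples from gene expression, where one wants to identify a few relevant genes among thousands.

One of the most widely used methods for this task is the recursive feature elimination of Guyon et al. (2002). In its basic form it fits an SVM, deletes the feature with the smallest absolute weight, and repeats. Its theory is limited. Hardin et al. (2004) studied which features receive zero weight in the population. Dasgupta et al. (2019) proved consistency of a modified elimination rule for kernel machines in fixed and moderately growing dimensions, and theirs is the closest earlier result. Elesedy et al. (2020) analyzed the least squares analogue under a null space condition that excludes Gaussian designs with $p>n$. The available guarantees for much larger $p$ concern other procedures, such as marginal screening (Fan and Fan, 2008) and $L_1$ methods (Plan and Vershynin, 2013; Peng et al., 2016).

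This gap also affects information criteria. Claeskens et al. (2008) introduced an SVM information criterion and evaluated it along a nested sequence of ranked features. Zhang et al. (2016) proved that a modified criterion is consistent for exponentially large $p$ when it is minimized over all subsets up to a given size. To use such a result with RFE, one must know that the true model occurs on the elimination path.

We prove that it does for the ν-SVM in Gaussian single-index models. The link and the label noise are arbitrary, provided that the hinge risk is below $\nu$. The sufficient sample size is $q\kappa^{-6}\{\log(np)\}^{103}$, where $\kappa$ is the ratio of the smallest nonzero coefficient to their root mean square. The exponent is not optimized. All $p$ fits use the same observations, and there is no preliminary screening. To our knowledge, no previous published result establishes consistency of one-at-a-time SVM RFE for $p\gg n$. We also give a failure theorem for correlated relevant features, whose weights may have to change sign along the path.

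The difficulty is that RFE keeps the irrelevant features that best fit the labels. Uniform convergence over subsets controls the fit only while fewer than about $n/\log p$ features remain, which is a small final part of the path. Two arguments cover the rest. The first is a counting argument that bounds individual weights after any number of adaptive deletions. It rests on the rotation invariance of the SVM, which Ng (2004) used to prove lower bounds for feature selection. The second shows that deleting one feature at a time corrects its own errors during the long initial part of the path.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the appendix.

## 2. Recursive feature elimination and its information criterion

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbf R^p\times\{1,-1\}$, with class sizes $n_+$ and $n_-$. The signed column of feature $j$ is $\mathbf z_j=(Y_1X_{1j},\ldots,Y_nX_{nj})^T$.

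We use the ν-SVM of Schölkopf et al. (2000), in the geometric form of Bennett and Bredensteiner (2000) and Crisp and Burges (2000). For $0<\nu\le2\min(n_+,n_-)/n$, put

$$
\mathcal A=\Big\{\boldsymbol\alpha\in\mathbf R^n:\ 0\le\alpha_i\le\frac2{\nu n},\ \sum_{Y_i=1}\alpha_i=\sum_{Y_i=-1}\alpha_i=1\Big\}.
$$

For a model $S\subset\{1,\ldots,p\}$, the fitted weights are

$$
\widehat{\mathbf w}_S=(\mathbf z_j^T\widehat{\boldsymbol\alpha}_S)_{j\in S},\qquad
\widehat{\boldsymbol\alpha}_S\in\arg\min_{\boldsymbol\alpha\in\mathcal A}\sum_{j\in S}(\mathbf z_j^T\boldsymbol\alpha)^2. \tag{1}
$$

The weights are unique, and we take the minimizer $\widehat{\boldsymbol\alpha}_S$ of least norm. By duality,

$$
-\tfrac12\|\widehat{\mathbf w}_S\|^2=\min_{\mathbf w,\rho_1,\rho_{-1}}\Big\{\frac2{\nu n}\sum_{i=1}^n(\rho_{Y_i}-Y_i\mathbf X_{i,S}^T\mathbf w)_+-\rho_1-\rho_{-1}+\tfrac12\|\mathbf w\|^2\Big\}. \tag{2}
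$$

A nonzero $\widehat{\mathbf w}_S$ is a positive multiple of the usual soft-margin SVM slope for some value of the cost parameter (see also Chang and Lin, 2001). We hold $\nu$ fixed, so that value changes with $S$.

RFE starts from $\widehat S_p=\{1,\ldots,p\}$. It obtains $\widehat S_{k-1}$ from $\widehat S_k$ by deleting the feature that minimizes $|\widehat w_{\widehat S_k,j}|$, with ties broken by index. To choose a model on this path, we add the penalty of Zhang et al. (2016) to $2n$ times the minimized loss (2):

$$
\mathrm{SVMIC}_\nu(S)=-n\|\widehat{\mathbf w}_S\|^2+L_n|S|\log n,\qquad
\widehat S=\arg\min_{S\in\{\widehat S_0,\ldots,\widehat S_p\}}\mathrm{SVMIC}_\nu(S). \tag{3}
$$

The whole procedure solves $p$ convex quadratic programs.

## 3. Theoretical results

### 3.1 Notations and conditions

Let $\mathbf u\in\mathbf R^p$ be a unit vector with support $S^*$, and write

$$
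q=|S^*|,\qquad d=p-q,\qquad \kappa=\sqrt q\min_{j\in S^*}|u_j|\le1,\qquad \ell=\log(np).
$$

All of these may depend on $n$. We impose three conditions.

**(A1)** $\mathbf X=W\mathbf u+(\mathbf I-\mathbf u\mathbf u^T)\mathbf G$, where $\mathbf G\sim N(\mathbf 0,\mathbf I_p)$ is independent of $(W,Y)$. The law of $(W,Y)$ is fixed and $\mathbb EW^2<\infty$.

**(A2)** The constant $\nu$ satisfies $\inf_{\beta_0,\beta}\mathbb E\{1-Y(\beta_0+\beta W)\}_+<\nu<2\min_y\Pr(Y=y)$.

**(A3)** $n\ge q\kappa^{-6}\ell^{103}$.

Condition (A1) includes probit and logistic models with independent standard normal features, with or without label flips. It also includes linear discriminant analysis with identity covariance and opposite class means. The classes need not be separable. The interval in (A2) is nonempty exactly when some linear rule in $W$ has smaller hinge risk than every constant rule. When $q$ and $\kappa$ are fixed, (A3) allows $p=\exp(n^\gamma)$ for $\gamma<1/103$.

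Throughout, $c$ and $C$ are positive constants that depend only on $\nu$ and the law of $(W,Y)$. Let $\boldsymbol\alpha^0\in\mathcal A$ be uniform within each class. We rescale (1) by setting

$$
\mathbf e=\frac{\boldsymbol\alpha^0}{\|\boldsymbol\alpha^0\|},\quad
\mathbf a_S=\frac{\widehat{\boldsymbol\alpha}_S}{\|\boldsymbol\alpha^0\|},\quad
w_j(S)=\mathbf z_j^T\mathbf a_S,\quad
Q_S(\mathbf a)=\sum_{j\in S}(\mathbf z_j^T\mathbf a)^2,\quad J(S)=Q_S(\mathbf a_S).
$$

Then $\mathbf a_S-\mathbf e\perp\mathbf e$, $\|\mathbf a_S\|^2\le1/\nu$ and $4\le n\|\boldsymbol\alpha^0\|^2\le4/\nu$.

The marginal score $b_j=\mathbf z_j^T\mathbf e$ is a standardized difference of class means. Let $M_k$ be the set of $k$ irrelevant features with the largest $|b_j|$, and let $b_{(k)}$ be the $k$-th largest such value. Define $t_k\ge0$ by $d\Pr(|g|\ge t_k)=k$, where $g\sim N(0,1)$.

The *oracle path* is RFE with the deletion of relevant features forbidden. At stage $k=d,\ldots,0$, let $N_k$ be its set of $k$ remaining irrelevant features, and write

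$$
\mathbf a_k=\mathbf a_{S^*\cup N_k}=\mathbf e+\boldsymbol\delta_k,\qquad r_k=\|\boldsymbol\delta_k\|,\qquad w_j^k=\mathbf z_j^T\mathbf a_k,\qquad \tau_k=\min_{j\in N_k}|w_j^k|.
$$

If $\min_{j\in S^*}|w_j^k|>\tau_k$ for every $k\ge1$, then RFE follows the oracle path and $\widehat S_q=S^*$.

Finally, put $\mathbf z_W=\sum_ju_j\mathbf z_j=(Y_iW_i)_{i\le n}$. For $q\ge2$ and $j\in S^*$, put

$$
\boldsymbol\zeta_j=(\mathbf z_j-u_j\mathbf z_W)/(1-u_j^2)^{1/2}.
$$

The *null columns at stage $k$* are the $\boldsymbol\zeta_j$ and the $\mathbf z_j$ with $j\in N_k$. For each fixed index, such a column is $N(\mathbf 0,\mathbf I_n)$ given $(W_i,Y_i)_{i\le n}$.

### 3.2 Behavior of the elimination path

The first lemma is deterministic and holds for any data.

**Lemma 1** *Let $S\subset S'$.*

*(a) We have*

$$
\sum_{j\in S}\{w_j(S')-w_j(S)\}^2+\sum_{j\in S'\setminus S}w_j(S')^2\ \le\ J(S')-J(S)\ \le\sum_{j\in S'\setminus S}(\mathbf z_j^T\mathbf a_S)^2.
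$$

*(b) Suppose that $S'\setminus S=\{i\}$ and $(\mathbf z_i^T\boldsymbol\eta)^2\le hQ_S(\boldsymbol\eta)$ for all $\boldsymbol\eta\perp\mathbf e$. Then*

$$
J(S')-J(S)\le(1+h)w_i(S')^2,\qquad \sum_{j\in S}\{w_j(S')-w_j(S)\}^2\le h\,w_i(S')^2.
$$

A relevant weight equals $u_j\mathbf z_W^T\mathbf a_k$ plus a multiple of $\boldsymbol\zeta_j^T\mathbf a_k$. Condition (A2) keeps the first term large. The danger is that repeated selection aligns $\mathbf a_k$ with $\boldsymbol\zeta_j$, so that the two terms cancel. The next lemma limits this alignment.

**Lemma 2** *Under (A1)–(A3), with probability tending to one, the following holds for all integers $1\le k,K\le d$. If $T\subset N_k$, $|T|\ge100\ell$ and $|b_j|\ge t_K$ for all $j\in T$, then every null column $\mathbf z$ at stage $k$ satisfies*

$$
|\mathbf z^T\boldsymbol\delta_k|\le C\ell^{3/2}\frac K{|T|}\Big\{\frac1{|T|}\sum_{j\in T}(\mathbf z_j^T\boldsymbol\delta_k)^2\Big\}^{1/2}.
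$$

If one null column had a much larger value than the survivors, many tuples of columns would have an unusually unbalanced vector of values. Rotation invariance gives the exact law of the direction of that vector for each fixed tuple. The proof compares the two counts, and it does not require the path to be stable under perturbations of the data.

The choice $K=d$ is always allowed, but it loses a factor $d/k$. To remove this loss, we show that the survivors have large marginal scores.

**Lemma 3** *Let $k_1=\lceil n\ell^{47}\rceil$. Under (A1)–(A3), with probability tending to one, for all $k_1\le k\le d$,*

$$
r_k\le\ell^{-11},\qquad \min_{j\in N_k}|b_j|\ge t_k-\ell^{-9},
$$

*and $|\mathbf z^T\boldsymbol\delta_k|\le C\ell^{3/2}r_k$ for every null column $\mathbf z$ at stage $k$.*

Summing perturbation bounds would not prove this, because the errors would accumulate over exponentially many steps. The proof uses a restoring effect. When $\mathbf a_k$ moves away from $\mathbf e$, the smallest weight $\tau_k$ falls below $t_k$ by an amount proportional to $r_k$, up to logarithmic factors and a small error. The next deletion then lowers a potential that controls $r_k$.

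### 3.3 Consistency for a diverging $p$

Lemma 3 covers $k\ge k_1$, and a uniform bound over subsets covers small $k$. Lemma 2 connects the two ranges.

**Lemma 4** *Under (A1)–(A3), with probability tending to one, for all $0\le k\le d$,*

$$
J(S^*\cup N_k)-J(S^*)\le Ck\ell,\qquad |\mathbf z_W^T\mathbf a_k|\ge c\sqrt n,
$$

$$
\max_{j\in S^*}|w_j^k-u_j\mathbf z_W^T\mathbf a_k|\le C\ell^{17}(n/q)^{1/3}.
$$

This gives the main result.

**Theorem 5** *Under (A1)–(A3),*

$$
\Pr(\widehat S_q=S^*)\to1
$$

*as $n\to\infty$. If also $\ell=o(L_n\log n)$ and $L_n\log n=o(n\kappa^2/q)$, then the model selected by (3) satisfies*

$$
\Pr(\widehat S=S^*)\to1.
$$

*The choice $L_n\log n=\ell^2$ always meets these two requirements.*

For $\kappa$ bounded below, the sample size is optimal up to the power of $\ell$. To see this, let $W$ be standard normal and let $\mathbf u$ be constant on a uniformly random $q$-subset. The design is then independent of $S^*$. Given the design there are only $2^n$ label vectors, so any selector succeeds with probability at most $2^n/\binom pq$. Consistency therefore requires $n\ge q\log_2(p/q)-1$.

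### 3.4 Inconsistency under a sign reversal

Under (A1), the relevant weights stay close to one ray. For correlated relevant features they can instead move from the difference of class means toward a vector with different signs. Lemma 1(b) shows that, when $h<1$, a surviving weight cannot jump across zero.

**Theorem 6** *Let $q$ and the law of $(\mathbf X_{S^*},Y)$ be fixed, with finite second moments, and let $0<\nu<2\min_y\Pr(Y=y)$. Suppose that for some $j\in S^*$ and $c_0>0$,*

$$
\mathbb E(X_j\mid Y=1)-\mathbb E(X_j\mid Y=-1)>c_0,\qquad \Pr(\widehat w_{S^*,j}<-c_0)\to1. \tag{4}
$$

*There are positive constants $K_1,K_2,\rho$ with the following property. Suppose that the other $d\ge K_2n$ features are independent $N(0,K_1n/d)$ variables, independent of $(\mathbf X_{S^*},Y)$. Then, with probability tending to one, RFE deletes a relevant feature while at least $\rho d$ irrelevant features remain. In particular, no model on its path equals $S^*$.*

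When $d/n$ is constant, the variance of the irrelevant features is constant too.

Condition (4) occurs in linear discriminant analysis for every $\nu\in(0,1)$. Take balanced classes and $\mathbf X_{S^*}\mid Y\sim N(Y\boldsymbol\mu,\boldsymbol\Sigma)$ in two dimensions, with unit variances and correlation $0.9$. Let $\lambda$ be the mean of the upper $\nu$-tail of $N(0,1)$, and set

$$
\boldsymbol\theta=(2,-1)^T,\qquad \boldsymbol\mu=\frac t2\boldsymbol\theta+\frac{\lambda\boldsymbol\Sigma\boldsymbol\theta}{(\boldsymbol\theta^T\boldsymbol\Sigma\boldsymbol\theta)^{1/2}},\qquad t>0.
$$

By the law of large numbers for trimmed means,

$$
\min_{\boldsymbol\alpha\in\mathcal A}\sum_{j\in S^*}\beta_j\mathbf z_j^T\boldsymbol\alpha\ \to\ 2\boldsymbol\beta^T\boldsymbol\mu-2\lambda(\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta)^{1/2}
$$

for every $\boldsymbol\beta$. The set of attainable weight vectors therefore converges to an ellipsoid. The point $t\boldsymbol\theta$ minimizes the inner product with $\boldsymbol\theta$ over this ellipsoid, so it is the point nearest the origin. Hence $\widehat w_{S^*,2}\to-t$. Since $\boldsymbol\Sigma\boldsymbol\theta=(1.1,0.8)^T$, we have $\mu_2>0$ for small $t$, and (4) holds. Both features enter the Bayes rule and both have nonzero marginal effects, yet RFE loses one of them.

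## 4. Discussion

Theorem 5 shows that, in Gaussian single-index models, the ν-SVM can be refitted exponentially many times on one sample without losing a relevant feature. An information criterion can then replace exhaustive search by a single elimination path. Theorem 6 shows that this conclusion does not extend to all well-conditioned designs.

The results have several limits. Marginal screening also succeeds under (A1)–(A3), so Theorem 5 justifies RFE without showing that it is superior. The logarithmic exponent is too large to guide practical sample sizes, and the permitted growth of $p$ is slower than that of Zhang et al. (2016) for exhaustive search. We do not claim that the dependence on $\kappa$ is optimal.

Lemma 2 uses exact Gaussian invariance, and Lemma 4 uses a fixed $\nu$ to keep the weight of the index away from zero. Non-Gaussian features and a cost parameter held fixed along the path are not covered.

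## Appendix A.

We use two standard results.

**Gaussian matrices** (Davidson and Szarek, 2001). If $\mathbf Z$ is an $n\times k$ standard Gaussian matrix, then with probability at least $1-2\exp(-t^2/2)$, all unit vectors $\boldsymbol\eta$ satisfy

$$
\sqrt k-\sqrt n-t\le\|\mathbf Z^T\boldsymbol\eta\|\le\sqrt k+\sqrt n+t. \tag{5}
$$

**Vapnik–Chervonenkis inequalities** (Boucheron et al., 2005, Sections 3 and 5). Let $N(B)$ count how many of $d$ independent points with law $P$ lie in $B$. Suppose that a class of sets cuts out at most $\mathcal S$ subsets of any $2d$ points. Then with probability at least $1-\eta$, every set in the class satisfies

$$
N(B)\le dP(B)+2\{N(B)\log(4\mathcal S/\eta)\}^{1/2}. \tag{6}
$$

If the class has VC dimension $O(n)$, then also $\sup_B|N(B)/d-P(B)|\le C\sqrt{n/d}$ with probability tending to one.

In the proofs of Lemmas 2–4, we condition on $(W_i,Y_i)_{i\le n}$ and take $n$ large. Condition (A3) gives $q\le n$ and $\ell\le n^{1/103}$. With probability tending to one, $\mathcal A$ is nonempty and

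$$
\max_{j\notin S^*}|b_j|+\max_{j\in S^*}|\boldsymbol\zeta_j^T\mathbf e|\le C\sqrt\ell,\qquad Q_{S^*}(\boldsymbol\eta)\le Cn\|\boldsymbol\eta\|^2\ \text{ for all }\boldsymbol\eta. \tag{7}
$$

The second bound follows from (5) and $\|\mathbf z_W\|^2\le Cn$.

### Proof of Lemma 1

The first-order condition for (1) gives, for every rescaled feasible $\mathbf a$,

$$
Q_S(\mathbf a)\ge J(S)+Q_S(\mathbf a-\mathbf a_S). \tag{8}
$$

Taking $\mathbf a=\mathbf a_{S'}$ proves the lower bound in (a). The upper bound is $J(S')\le Q_{S'}(\mathbf a_S)$.

For (b), put $\boldsymbol\eta=\mathbf a_S-\mathbf a_{S'}$, $w=w_i(S')$ and $y=\mathbf z_i^T\boldsymbol\eta$. Inequality (8) for $S'$ gives

$$
J(S)+(w+y)^2\ge J(S')+Q_S(\boldsymbol\eta)+y^2.
$$

Thus

$$
J(S')-J(S)\le w^2+2|w|\{hQ_S(\boldsymbol\eta)\}^{1/2}-Q_S(\boldsymbol\eta)\le(1+h)w^2.
$$

The last assertion now follows from (a). ∎

### Proof of Lemma 2

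Put $m=\lceil10\ell\rceil$. Fix $k$, $K$, the size $N=|T|$ and the index of the column $\mathbf z$. There are at most $p^4$ choices. Let $\mathcal E$ be the event that the assertion, with constant $C_0$, fails for these choices and some $T$. Set

$$
\omega=\frac{2N}{C_0\ell^{3/2}K}.
$$

Consider ordered $m$-tuples of distinct irrelevant features whose columns differ from $\mathbf z$. Call a tuple a *witness* if $\mathbf z$ is a null column at stage $k$ and each member $j$ satisfies

$$
j\in N_k,\qquad |b_j|\ge t_K,\qquad |\mathbf z_j^T\boldsymbol\delta_k|<\omega|\mathbf z^T\boldsymbol\delta_k|.
$$

At least $3N/4$ members of $T$ have $|\mathbf z_j^T\boldsymbol\delta_k|$ at most twice the root mean square. On $\mathcal E$ there are therefore at least $(3N/4-m)^m\ge(N/2)^m$ witnesses.

Now fix a tuple $(j_1,\ldots,j_m)$. Modify the oracle path by also forbidding the deletion of these features and, if it belongs to an irrelevant feature, of $\mathbf z$. Let $\widetilde{\boldsymbol\delta}$ be the resulting value of $\boldsymbol\delta_k$. If the tuple is a witness, the two paths agree through stage $k$, so $\widetilde{\boldsymbol\delta}=\boldsymbol\delta_k$.

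Let $\mathbf Z=(\mathbf z,\mathbf z_{j_1},\ldots,\mathbf z_{j_m})$. If $\mathbf z=\boldsymbol\zeta_j$, first express the relevant features in an orthonormal basis whose first two columns are $\mathbf z_W$ and $\boldsymbol\zeta_j$. This does not change $Q_{S^*}$. In either case, $\mathbf Z$ is a standard Gaussian matrix independent of all other columns.

Every fit on the modified path depends on $\mathbf Z$ only through $\mathbf Z\mathbf Z^T$, and every deletion compares only columns outside $\mathbf Z$. Replacing $\mathbf Z$ by $\mathbf Z\mathbf O$, with $\mathbf O$ orthogonal, therefore preserves the law of the data and leaves $\widetilde{\boldsymbol\delta}$ and $\|\mathbf Z^T\mathbf e\|$ unchanged. It rotates the vector $\mathbf Z^T\widetilde{\boldsymbol\delta}$, which is nonzero for a witness. Averaging over a uniformly random $\mathbf O$ gives

$$
\Pr(\text{witness})\le\Pr(\chi^2_{m+1}\ge mt_K^2)\,\Pr\Big(\max_{1\le i\le m}|g_i|<\omega|g_0|\Big),
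$$

where the $g_i$ are independent standard normals.

The second factor is at most $\mathbb E(\omega|g_0|)^m\le(\omega\sqrt m)^m$. For the first factor, note that $t_K^2\le2\ell$, and that Mills' inequality gives $\exp(-t_K^2/2)\le C\sqrt\ell K/d$. Chernoff's bound with parameter $t_K^2/\{2(1+t_K^2)\}$ yields

$$
\Pr(\chi^2_{m+1}\ge mt_K^2)\le(1+t_K^2)^{(m+1)/2}\exp\{m(1-t_K^2)/2\}\le C\sqrt\ell\,(C\ell K/d)^m.
$$

There are at most $d^m$ tuples. By Markov's inequality,

$$
\Pr(\mathcal E)\le C\sqrt\ell\,\Big(\frac{C\ell^{3/2}K\omega}N\Big)^m\le C\sqrt\ell\exp(-m)
$$

for large $C_0$. A union bound over the $p^4$ choices completes the proof. ∎

### Proof of Lemma 3

Assume $d\ge k_1$. Put $x=\ell^{-11}$ and $\varepsilon=\ell^{-23}$, so that $n\ell/k_1\le\varepsilon^2$. The function $H(t)=-\log\Pr(|g|\ge t)$ satisfies $H(t_k)=\log(d/k)$ and $1/2\le H'(t)\le1+t$. Hence

$$
\log(k'/k)\le C\sqrt\ell\,(t_k-t_{k'}),\qquad k\le k'\le d. \tag{9}
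$$

We work on the intersection of (7), the event of Lemma 2, and the following four events. Each has probability tending to one.

**(E1)** For $k_1/2\le k\le d$, we have $|b_{(k)}-t_k|\le\varepsilon$.

This follows from $H'\ge1/2$ and binomial Chernoff bounds, each with error at most $\exp(-c\varepsilon^2k)$.

**(E2)** For every set $E$ of irrelevant features and every $\boldsymbol\eta$, we have $Q_E(\boldsymbol\eta)\le C(n+|E|\ell)\|\boldsymbol\eta\|^2$.

This follows from (5) and a union bound.

**(E3)** For $k_1/2\le k\le d$ and $\boldsymbol\eta\perp\mathbf e$,

$$
\tfrac k2\|\boldsymbol\eta\|^2\le Q_{M_k}(\boldsymbol\eta)\le2k\|\boldsymbol\eta\|^2,\qquad
\Big|\sum_{j\in M_k}b_j\mathbf z_j^T\boldsymbol\eta\Big|\le Ck\varepsilon\|\boldsymbol\eta\|.
$$

The projections of the irrelevant columns onto $\mathbf e^\perp$ are independent of the $b_j$, so (5) gives the first assertion. Their $b_j$-weighted sum over $M_k$ is conditionally Gaussian and has norm at most $C\sqrt{nk\ell}$, which gives the second.

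**(E4)** Let $\psi$ denote truncation to $[-1,1]$. For all $\mathbf a,\boldsymbol\eta,\tau$, the function

$$
f(\mathbf z)=\mathbf 1(|\mathbf z^T\mathbf a|\ge\tau)\big[1-\psi\{(\mathbf z^T\mathbf a)(\mathbf z^T\boldsymbol\eta)\}\big]
$$

satisfies $F\le d\,\mathbb Ef+C\sqrt{n\ell F}$. Here $F=\sum_{j\notin S^*}f(\mathbf z_j)$, and $\mathbb Ef$ is the integral of $f$ against $N(\mathbf 0,\mathbf I_n)$.

Indeed, for $0<y<2$, the set $\{f>y\}$ is given by two quadratic inequalities in $2n+2$ parameters. A family of $M$ quadratic polynomials in $s\le M$ variables has at most $(CM/s)^s$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Thus $\log\mathcal S\le Cn\ell$. Integrating (6) over $y$ and applying the Cauchy–Schwarz inequality gives (E4).

Let $\Lambda=C_1\ell^{3/2}$, where $C_1$ is three times the constant of Lemma 2. We prove by downward induction that

$$
r_i\le x,\qquad |\mathbf z^T\boldsymbol\delta_i|\le\Lambda r_i\ \text{ for every null column at stage }i. \tag{10}
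$$

Fix $k\ge k_1$ and assume (10) for all $i>k$.

*Step 1: the survivors are close to the marginal ranking.* Let $i\ge k$. Suppose that $l\in N_i$ and that $j$ was deleted before stage $i$. Comparing their weights at the time of that deletion gives $|b_j|\le|b_l|+2\Lambda x$. Consequently

$$
\min_{l\in N_i}|b_l|\ge b_{(i)}-2\Lambda x,\qquad \max_{j\notin S^*\cup N_i}|b_j|\le b_{(i)}+2\Lambda x. \tag{11}
$$

By (9) and (E1), members of $M_{\lceil i/2\rceil}$ have $|b_j|\ge t_i+c/\sqrt\ell$. Since $\Lambda x=C_1\ell^{-19/2}$, it follows that $M_{\lceil i/2\rceil}\subset N_i$. By (E3),

$$
Q_{N_i}(\boldsymbol\eta)\ge i\|\boldsymbol\eta\|^2/4\qquad(\boldsymbol\eta\perp\mathbf e,\ i\ge k). \tag{12}
$$

Lemma 2 with $T=M_{\lceil k/2\rceil}$ and $K=k$, together with (E3), proves the second part of (10) at stage $k$. It remains to show $r_k\le x$.

*Step 2: a displacement lowers the smallest weight.* We claim that, for a constant $C_2$ and all $i>k$,

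$$
s_i:=t_i+C_2\varepsilon-\tau_i\ \ge\ c\,\ell^{-5/2}r_i. \tag{13}
$$

If $r_i=0$, this follows from $\tau_i\le b_{(i)}$. Otherwise write $r=r_i$, $\tau=\tau_i$, $w_j=w_j^i$ and $v_j=\mathbf z_j^T\boldsymbol\delta_i$. By (7) and (10), on $N_i$ we have $|w_j|\le C\sqrt\ell$ and $|w_jv_j|\le Br$, where $B=C\ell^2$.

Since $\mathbf e$ is feasible, the first-order condition gives

$$
\sum_{j\in S^*\cup N_i}w_jv_j\le0. \tag{14}
$$

By (7), therefore, $\sum_{j\in N_i}w_jv_j\le Cnr$. Apply (E4) with $\mathbf a=\mathbf a_i$ and $\boldsymbol\eta=\boldsymbol\delta_i/(Br)$. As $f\ge0$,

$$
F\ge\sum_{j\in N_i}\Big(1-\frac{w_jv_j}{Br}\Big)\ge i-n.
$$

The function $F-C\sqrt{n\ell F}$ is increasing in this range, so $d\,\mathbb Ef\ge i(1-C\varepsilon)$.

To bound $\mathbb Ef$ from above, let $w$ and $v$ be the inner products of $\mathbf a_i$ and $\boldsymbol\delta_i$ with a fresh standard Gaussian vector. Then $\mathrm{Var}(w)=1+r^2$ and $\mathrm{Cov}(w,v)=r^2$, so

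$$
\mathbb E\{wv\mathbf 1(|w|\ge\tau)\}=\frac{r^2}{1+r^2}\mathbb E\{w^2\mathbf 1(|w|\ge\tau)\}\ge r^2\Pr(|w|\ge\tau).
$$

The variable $wv/r$ has exponential tails, so truncation changes $\mathbb Ef$ by at most $C\exp(-cB)\le1/d$. With $\tau'=\tau/\sqrt{1+r^2}$, we obtain

$$
\mathbb Ef\le\Pr(|g|\ge\tau')(1-r/B)+1/d.
$$

The two bounds on $\mathbb Ef$ give $H(\tau')\le H(t_i)+C\varepsilon-r/B$. Use $H'\ge1/2$ if $\tau'\ge t_i$, and $H'\le C\sqrt\ell$ otherwise. In both cases

$$
\tau'\le t_i+C\varepsilon-c\,\ell^{-5/2}r.
$$

Finally, $\tau-\tau'\le\tau r^2\le C\sqrt\ell\,xr=o(\ell^{-5/2})r$. This proves (13).

*Step 3: a potential.* For $i\ge k$, define

$$
D_i=\sum_{j\in S^*\cup M_i}b_j^2-J(S^*\cup N_i)
=\Big(\sum_{j\in M_i}b_j^2-\sum_{j\in N_i}b_j^2\Big)+\sum_{j\in S^*\cup N_i}\{b_j^2-(w_j^i)^2\}. \tag{15}
$$

The first term is nonnegative. Applying (8) at $\mathbf e$ and then (12) to the second gives

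$$
D_i\ge ir_i^2/4. \tag{16}
$$

For $i>k$, (E2) and (12) allow $h=Cn/i$ in Lemma 1(b). Using (E1) and $\tau_i-t_i=C_2\varepsilon-s_i$, we get

$$
D_{i-1}-D_i\le(1+Cn/i)\tau_i^2-b_{(i)}^2\le C\sqrt\ell\,\varepsilon-t_is_i. \tag{17}
$$

We also claim that, for $i>k$ and $\varepsilon\le y\le\ell^{-1/2}$,

$$
\min_{j\in N_i}|b_j|\ge t_i-y\quad\Longrightarrow\quad D_i\le C\ell^{5/2}\,i\,x\,y. \tag{18}
$$

Suppose that the left side holds, and let $i'\ge i$ count the irrelevant features with $|b_j|\ge t_i-y$. By (E1), $t_{i'}\ge t_i-2y$. By (9), the sets $N_i\setminus M_i$ and $M_i\setminus N_i$ then have size at most $\bar m=Ci\sqrt\ell\,y$. Note that $\bar m\ge i\varepsilon\ge n$.

By (7) and (11), the first term of (15) is at most $C\bar m\sqrt\ell\Lambda x$. The second is at most $-2\sum_{j\in S^*\cup N_i}b_j\mathbf z_j^T\boldsymbol\delta_i$. Split this sum into contributions from $S^*$, from $M_i$, and from the two set differences. By (7), (E3) and (E2), it is at most

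$$
C\big\{n+i\varepsilon+\sqrt{\ell\bar m}\sqrt{n+\bar m\ell}\big\}r_i\le C\ell\bar mx.
$$

This proves (18). At $i=d$ the set differences are empty, and the same calculation with $r_d\le C$ gives $D_d\le Cd\varepsilon$.

*Step 4: closing the induction.* If $k>d/4$, summing (17) from stage $d$ gives

$$
D_k\le Ck\sqrt\ell\,\varepsilon=C\ell^{-1/2}kx^2.
$$

Suppose instead that $k\le d/4$. By (11), we may use (18) at stage $2k$ with $y=3\Lambda x$, which gives $D_{2k}\le C\ell^4kx^2$. Sum (17) over $k<i\le2k$. In this range $t_i\ge1/2$, and $D_k\ge0$. Hence some $i\in(k,2k]$ has $s_i\le C\ell^4x^2$. At that stage, (10) and (13) give

$$
\min_{j\in N_i}|b_j|\ge\tau_i-\Lambda r_i\ge t_i-C\ell^4s_i\ge t_i-C\ell^8x^2.
$$

A second use of (18) gives $D_i\le C\ell^{21/2}kx^3=C\ell^{-1/2}kx^2$. Summing (17) from stage $i$ to stage $k$ again yields $D_k\le C\ell^{-1/2}kx^2$.

In both cases (16) gives $r_k^2\le C\ell^{-1/2}x^2\le x^2$. The constants do not depend on $k$, so the induction is complete. The bound on $\min_{j\in N_k}|b_j|$ follows from (11) and (E1). ∎

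### Proof of Lemma 4

The vector $\mathbf a_{S^*}$ is bounded and independent of the irrelevant columns. Hence $\max_{j\notin S^*}|\mathbf z_j^T\mathbf a_{S^*}|\le C\sqrt\ell$ with probability tending to one. Lemma 1(a) gives

$$
\sum_{j\in N_k}(w_j^k)^2\le J(S^*\cup N_k)-J(S^*)\le Ck\ell. \tag{19}
$$

By (A2), some fixed $(\beta_0,\beta)$ has empirical hinge risk at most $\nu-c$ with probability tending to one. For every $\boldsymbol\alpha\in\mathcal A$ we have $0\le\nu n\alpha_i/2\le1$, and so

$$
\nu-c\ge\frac\nu2\sum_{i=1}^n\alpha_i\{1-Y_i(\beta_0+\beta W_i)\}=\nu-\frac{\nu\beta}2\mathbf z_W^T\boldsymbol\alpha.
$$

After rescaling, this gives $|\mathbf z_W^T\mathbf a_k|\ge c\sqrt n$.

It remains to bound $\theta_j^k=w_j^k-u_j\mathbf z_W^T\mathbf a_k$ for $j\in S^*$. This vanishes if $q=1$, so assume $q\ge2$.

Express the relevant features in an orthonormal basis that starts with $\mathbf u$. Their columns become $\mathbf z_W$ and $q-1$ independent Gaussian columns. Apply Lemma 1(a) with the smaller model consisting of $\mathbf z_W$ alone. As in (19), this gives $\|\boldsymbol\theta^k\|^2\le C(k+q)\ell$ for all $k$.

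A rotation of the $q-1$ Gaussian columns preserves both the law of the data and the oracle path. The law of $\boldsymbol\theta^k$ is therefore rotation invariant in the orthogonal complement of $\mathbf u$ in $\mathbf R^{S^*}$. The tail bound for a coordinate of a uniform unit vector, with a union bound over $j$ and $k$, gives

$$
\max_{j\in S^*}|\theta_j^k|\le C\sqrt{\ell/q}\,\|\boldsymbol\theta^k\|\le C\ell\sqrt{1+k/q} \tag{20}
$$

with probability tending to one. This suffices when $k\le\max(q,100\ell)$.

We also have $|\theta_j^k|\le|\boldsymbol\zeta_j^T\mathbf a_k|\le C\sqrt\ell+|\boldsymbol\zeta_j^T\boldsymbol\delta_k|$. Lemma 3 therefore settles the case $k\ge k_1$.

For $\max(q,100\ell)<k<k_1$, take $K=\min(d,2k_1)$. Every $j\in N_k$ has $|b_j|\ge t_K$. This is trivial if $K=d$, and otherwise follows from $N_k\subset N_{k_1}$, Lemma 3 and (9). By (7) and (19), the root mean square of $\mathbf z_j^T\boldsymbol\delta_k=w_j^k-b_j$ over $N_k$ is at most $C\sqrt\ell$. Lemma 2 with $T=N_k$ gives

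$$
\max_{j\in S^*}|\theta_j^k|\le C\ell^2k_1/k\le C\ell^{49}n/k. \tag{21}
$$

The geometric mean of (21) and (20), with weights $1/3$ and $2/3$, is at most $C\ell^{17}(n/q)^{1/3}$. ∎

### Proof of Theorem 5

By (A3),

$$
\sqrt n\min_{j\in S^*}|u_j|=\kappa\sqrt{n/q}\ge\ell^{17+1/6}(n/q)^{1/3}.
$$

Lemma 4 therefore gives, for all $k$ and all $j\in S^*$,

$$
|w_j^k|\ge c\kappa\sqrt{n/q}\ge c\,\ell^{17}. \tag{22}
$$

By (19), $\tau_k\le C\sqrt\ell$. Thus RFE follows the oracle path and $\widehat S_q=S^*$.

For overfitted models on the path, (19) gives $J(\widehat S_{q+k})-J(S^*)\le Ck\ell$. For underfitted ones, Lemma 1(a) and (22) give $J(S^*)-J(\widehat S_{q-k})\ge ck\,n\kappa^2/q$. Also $n\|\widehat{\mathbf w}_S\|^2=n\|\boldsymbol\alpha^0\|^2J(S)$, where the factor $n\|\boldsymbol\alpha^0\|^2$ lies in $[4,4/\nu]$. The conditions on $L_n$ make $S^*$ the unique minimizer in (3). The choice $L_n\log n=\ell^2$ is admissible because $n\kappa^2/q\ge\ell^{103}$. ∎

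### Proof of Theorem 6

Lemma 1 is homogeneous, so we apply it to the unscaled weights. Put $\sigma^2=K_1n/d$. Each estimate below holds with probability tending to one. The constant $C$ may depend on $\nu$ and the law of $(\mathbf X_{S^*},Y)$, but not on $K_1$, $K_2$ or $\rho$.

*Step 1: the initial weight is positive.* By (5), the eigenvalues of $\sum_{l\notin S^*}\mathbf z_l\mathbf z_l^T$ lie between $(1-\epsilon)K_1n$ and $(1+\epsilon)K_1n$, where $\epsilon=C/\sqrt{K_2}$. Let $\boldsymbol\alpha$ be the fit on all features. Comparing it with $\boldsymbol\alpha^0$, and using $\boldsymbol\alpha-\boldsymbol\alpha^0\perp\boldsymbol\alpha^0$, gives

$$
(1-\epsilon)K_1n\big(\|\boldsymbol\alpha^0\|^2+\|\boldsymbol\alpha-\boldsymbol\alpha^0\|^2\big)\le C+(1+\epsilon)K_1n\|\boldsymbol\alpha^0\|^2.
$$

Since $\|\mathbf z_j\|^2\le Cn$, it follows that $|\mathbf z_j^T(\boldsymbol\alpha-\boldsymbol\alpha^0)|^2\le C(K_1^{-1}+\epsilon)$. The quantity $\mathbf z_j^T\boldsymbol\alpha^0$ is the difference of sample class means, which exceeds $c_0$. Fix $K_1$ large. Then feature $j$ has positive initial weight whenever $K_2$ is large enough.

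*Step 2: a later weight is negative.* Given the labels and the relevant features, the variables $\xi_l=\mathbf z_l^T\widehat{\boldsymbol\alpha}_{S^*}$, $l\notin S^*$, are independent centered normals with variance at most $CK_1/d$. Hence $\sum_l\xi_l^4\le CK_1^2/d$. For every set $T$ of $\lceil\rho d\rceil$ irrelevant features, Lemma 1(a) and the Cauchy–Schwarz inequality give

$$
|\widehat w_{S^*\cup T,j}-\widehat w_{S^*,j}|^2\le\sum_{l\in T}\xi_l^2\le CK_1\sqrt\rho.
$$

Fix $\rho$ so that the right side is below $c_0^2$. By (4), $\widehat w_{S^*\cup T,j}<0$ for all such $T$.

*Step 3: the sign cannot change in between.* For a unit vector $\boldsymbol\eta$, the slab $\{\mathbf z:|\mathbf z^T\boldsymbol\eta|\le\rho\sigma/4\}$ has probability at most $\rho/4$. Slabs have VC dimension $O(n)$. For large $K_2$, each of them therefore contains at most $\rho d/2$ irrelevant columns. Every set $T$ of at least $\rho d$ irrelevant features thus satisfies

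$$
Q_T(\boldsymbol\eta)\ge\rho^3\sigma^2d/32.
$$

Also $\max_{l\notin S^*}\|\mathbf z_l\|^2\le C\sigma^2(n+\log d)$. Lemma 1(b) therefore applies to every deletion of an irrelevant feature that leaves at least $\rho d$ of them, with

$$
h=\frac{C(n+\log d)}{\rho^3d}<1
$$

once $K_2$ is large. The deleted feature has the smallest absolute weight. So the weight of feature $j$ changes by at most $\sqrt h$ times its own absolute value, and keeps its sign.

If RFE reached $\lceil\rho d\rceil$ irrelevant features without deleting a relevant one, the weight of feature $j$ would still be positive. This contradicts Step 2. ∎
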